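\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bM}{\boldsymbol{M}}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for the consensus-based\\ algorithm for non-convex multiplayer games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

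\maketitle

\begin{abstract}
Chenchene, Huang and Qiu proved that their consensus-based algorithm for non-convex games approaches the global Nash equilibrium in mean-field law, exponentially fast and up to any prescribed accuracy. We give a short, self-contained proof of this theorem with the same rate, time horizon and parameter range. The most technical step of the original argument is a region-by-region estimate of the mass near a best response. We replace it by one identity, obtained by applying the generator to a cubed cosine and completing a square. It follows, for each player separately, that the consensus point tracks the best response on every bounded time interval, and the theorem reduces to a scalar differential inequality. The same estimate gives convergence, at a possibly slower rate, under a bound on the coupling between the players that does not involve the parameters of the algorithm.
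\end{abstract}
{\small {\bf Keywords:} Consensus-based optimization, non-convex games, Nash equilibrium, best response, Laplace's principle.}

\section{Introduction}

Consider a game with $M\geq 2$ players. Player $m\in[M]:=\{1,\dots,M\}$ selects $x_m\in\R^d$ and pays $\TE_m(x_m;\bx_{-m})$, where $\bx_{-m}\in\R^{(M-1)d}$ lists the choices of the opponents. The costs need not be convex or differentiable. The solution concept is that of Nash \cite{Nash}.

\begin{definition}
A profile $\bx^*=(x_1^*,\dots,x_M^*)$ is a global Nash equilibrium (NE) if, for every $m\in[M]$, the point $x_m^*$ minimizes $\TE_m(\,\cdot\,;\bx_{-m}^*)$ over $\R^d$.
\end{definition}

Consensus-based optimization (CBO) is a derivative-free particle method for global minimization \cite{PTTM,CCTT}. Its version with anisotropic noise comes from \cite{CJLZ}, and a version for saddle points from \cite{HQR}. Chenchene, Huang and Qiu \cite{CHQ} adapted it to the search for a NE by assigning a swarm to each player. Their convergence theorem concerns the mean-field dynamics
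\begin{equation}\label{eq:MV}
dX_t^m=-\lambda(X_t^m-v_t^m)\,dt+\sigma\diag(X_t^m-v_t^m)\,dB_t^m\,,\qquad m\in[M]\,,
\end{equation}
where $\lambda,\sigma>0$ and the $B^m$ are independent standard Brownian motions in $\R^d$. The consensus point $v_t^m$, written $X_\alpha(\rho_t^m)$ in \cite{CHQ}, depends on a parameter $\alpha>0$:
\begin{equation}\label{eq:v}
v_t^m:=\frac{\EE\big[X_t^m\exp(-\alpha\TE_m(X_t^m;\bM_t^{-m}))\big]}{\EE\big[\exp(-\alpha\TE_m(X_t^m;\bM_t^{-m}))\big]}\,,\qquad \bM_t:=\big(\EE[X_t^1],\dots,\EE[X_t^M]\big)\,.
\end{equation}
Here $\bM_t^{-m}$ is $\bM_t$ without its $m$th block. As in \cite{CHQ}, we are given a solution $\bX_t=(X_t^1,\dots,X_t^M)$ with $\sup_{t\leq T}\EE|\bX_t|^4<\infty$ for every $T$, and the initial law does not depend on $\alpha$. For well-posedness and the mean-field limit we refer to \cite{HW}. The distance to the NE is measured by the variance function
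\begin{equation}
V(t):=\sum_{m=1}^M\EE|X_t^m-x_m^*|^2\,.
\end{equation}
The main result of \cite{CHQ}, Theorem 2.3 there, says that for large $\alpha$ this function decays exponentially until it reaches a prescribed accuracy.

The proof in \cite{CHQ} follows the method of Fornasier, Klock and Riedl \cite{FKR,FKRa}. It combines a differential inequality for $V$, a quantitative Laplace principle, and a lower bound for the mass near a minimizer that is uniform in $\alpha$. The mass bound is the hard part. One tests the equation against the mollifier built from $\exp(1-r^2/(r^2-s^2))$, divides its support into three regions for each coordinate, and balances drift against diffusion differently in each region. A continuation argument then controls $V$ and all the consensus points together. The method has been carried over to min-max and bi-level problems \cite{BHQ,GLRZ}, and a division into regions also appears in the recent work \cite{HK}. Fornasier and Sun \cite{FS} use a polynomial cutoff in place of the mollifier, for a different CBO model. Full support of the law is known for isotropic CBO at fixed $\alpha$ \cite{Sun}, but this alone gives no uniformity in $\alpha$.

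The aim of this paper is a simpler proof of the theorem of \cite{CHQ}. There are two changes.
\begin{enumerate}[label=(\roman*)]
\item We test against a product $\psi$ of cubed cosines. The generator applied to $\psi$, divided by $\psi$, is a sum of squares minus a bounded term; see \eqref{eq:square}. This identity replaces the whole analysis by regions.
\item We show first that each consensus point stays close to the current best response. This step treats one player at a time and uses neither the NE nor the decay of $V$. It needs the Laplace estimate at a single instant. The separate analysis of $t=0$ in \cite{CHQ} disappears, together with one of the hypotheses on the initial law.
\end{enumerate}
The variance computation, the Laplace inequality and the idea of propagating mass with a compactly supported test function are due to \cite{FKR,FKRa,CHQ}, and we reprove what we need of them. Powers of a cutoff are classical barriers for parabolic equations, as in \cite{KS}. The only tools we use are It\^o's formula and Gronwall's inequality.

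Section \ref{sec:2} begins with the assumptions and the variance estimate (Lemma \ref{lem:V}). It continues with the cutoff (Proposition \ref{prop:cos}), the tracking estimate (Proposition \ref{prop:track}) and the theorem (Theorem \ref{thm:main}). A by-product, Corollary \ref{cor}, partly answers a question raised in \cite{CHQ}. Section \ref{sec:3} concludes.

\section{Global convergence}\label{sec:2}

Throughout, $|\cdot|$ is the Euclidean norm, $B_r(z):=\{x\in\R^d:|x-z|_\infty\leq r\}$, and we assume
\[
\kappa:=2\lambda-\sigma^2>0\,.
\]

\paragraph{Assumptions.} The costs $\TE_m$ are continuous on $\R^{Md}$ and satisfy the following conditions, in which $m$ ranges over $[M]$ and $\by,\by'$ over $\R^{(M-1)d}$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The costs are bounded, and the game has a unique NE $\bx^*$.
\item\label{A2} The function $\TE_m(\,\cdot\,;\by)$ has a unique minimizer $\bar x_m(\by)$, called the best response; in particular $\bar x_m(\bx_{-m}^*)=x_m^*$. For some constants $\bar c_1,\bar c_2>0$,
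\[
|\bar x_m(\by)-\bar x_m(\by')|\leq\bar c_1|\by-\by'|\,,\qquad |\bar x_m(\by)|\leq\bar c_2\,.
\]
\item\label{A3} For some constants $\TE_\infty,\eta,\nu,R_0>0$, the excess cost $\Delta_m(x;\by):=\TE_m(x;\by)-\TE_m(\bar x_m(\by);\by)$ satisfies
\[
\eta|x-\bar x_m(\by)|\leq\Delta_m(x;\by)^\nu\ \text{ if }x\in B_{R_0}(\bar x_m(\by))\,,\qquad \Delta_m(x;\by)>\TE_\infty\ \text{ otherwise}\,.
\]
\item\label{A4} For each $q>0$ there is a radius $r\in(0,R_0]$ such that, for all $m$ and $\by$, we have $\Delta_m(\,\cdot\,;\by)\leq q$ on $B_r(\bar x_m(\by))$.
\end{enumerate}

\begin{rmk}
These are the assumptions of \cite{CHQ}. The constants in \ref{A3} are common to all $m$ and $\by$, which is how they are used there; see \cite[(2.25)]{CHQ}.
\end{rmk}

We write $\bar x_t^m:=\bar x_m(\bM_t^{-m})$ and $\bv_t:=(v_t^1,\dots,v_t^M)$. The paths of $\bX$ are continuous, its fourth moments are locally bounded, and the weights in \eqref{eq:v} are positive, bounded and continuous. By uniform integrability, the deterministic functions $\bM_t$, $\bar x_t^m$ and $v_t^m$ are therefore continuous in $t$. For $f\in C^2(\R^d)$ with bounded second derivatives, It\^o's formula and the same moment bound give
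\begin{equation}\label{eq:ito}
\frac{d}{dt}\EE f(X_t^m)=\EE\,\LL_{v_t^m}f(X_t^m)\,,\qquad
\LL_vf:=\sum_{k=1}^d\Big(-\lambda(x-v)_k\,\partial_kf+\frac{\sigma^2}{2}(x-v)_k^2\,\partial_k^2f\Big)\,.
\end{equation}
We use two test functions. The first is $x\mapsto|x-z|^2$, for which
\begin{equation}\label{eq:quad}
\LL_v|x-z|^2=-\kappa|x-z|^2+2(\lambda-\sigma^2)(x-z)\cdot(v-z)+\sigma^2|v-z|^2\leq\frac{\lambda^2}{\kappa}|v-z|^2\,.
\end{equation}
The inequality follows by maximizing over $x$, since $(\lambda-\sigma^2)^2+\kappa\sigma^2=\lambda^2$. As in \cite{CHQ}, set
\begin{equation}\label{eq:c3}
c_3:=\min\bigg\{\frac{\kappa}{8\sqrt M(\lambda+\sigma^2)},\ \sqrt{\frac{\kappa}{4M\sigma^2}}\bigg\}\,.
\end{equation}

\begin{lem}\label{lem:V}
Assume \ref{A1}, \ref{A2} and $\bar c_1\leq c_3/4$. At any time $t$ at which $|v_t^m-\bar x_t^m|\leq\frac34c_3V(t)^{1/2}$ for all $m$, we have $V'(t)\leq-\frac\kappa2V(t)$.
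\end{lem}

\begin{proof}
Take $z=x_m^*$ in \eqref{eq:quad} and sum \eqref{eq:ito} over $m$ to get
\begin{equation}\label{eq:V}
V'(t)=-\kappa V(t)+2(\lambda-\sigma^2)(\bM_t-\bx^*)\cdot(\bv_t-\bx^*)+\sigma^2|\bv_t-\bx^*|^2\,.
\end{equation}
Since $|\bM_t-\bx^*|\leq V(t)^{1/2}$, Assumption \ref{A2} gives $|\bar x_t^m-x_m^*|\leq\frac14c_3V(t)^{1/2}$. Hence $|\bv_t-\bx^*|\leq\sqrt M\,c_3V(t)^{1/2}$. By \eqref{eq:c3}, each of the last two terms in \eqref{eq:V} is at most $\frac\kappa4V(t)$.
\end{proof}

It remains to show that $v_t^m$ stays close to $\bar x_t^m$ when $\alpha$ is large.

\subsection{Quantitative Laplace principle along the dynamics}

The second test function is
\begin{equation}
\psi_z(x):=\prod_{k=1}^dh\big((x-z)_k\big)\,,\qquad
h(s):=\begin{cases}\cos^3\big(\frac{\pi s}{2r}\big)\,,&|s|<r\,,\\[2pt] 0\,,&|s|\geq r\,,\end{cases}
\end{equation}
where $r>0$ and $z\in\R^d$. It takes values in $[0,1]$ and is positive exactly on the interior of $B_r(z)$. It is of class $C^2$, because $h$, $h'$ and $h''$ tend to zero at $\pm r$.

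\begin{proposition}\label{prop:cos}
If $|v-z|\leq K$, then $\LL_v\psi_z\geq-\vartheta\psi_z$ on $\R^d$, where
\begin{equation}\label{eq:theta}
\vartheta:=\frac{3d\lambda^2}{4\sigma^2}+\frac{3\pi^2\sigma^2}{8}\Big(\sqrt d+\frac Kr\Big)^2\,.
\end{equation}
\end{proposition}

\begin{proof}
Both sides vanish if $|x-z|_\infty\geq r$. For $|x-z|_\infty<r$, put $a:=\pi/(2r)$ and $g_k:=a\tan(a(x-z)_k)$. Then $\partial_k\psi_z=-3g_k\psi_z$ and $\partial_k^2\psi_z=(6g_k^2-3a^2)\psi_z$, so that
\begin{equation}\label{eq:square}
\frac{\LL_v\psi_z}{\psi_z}=3\sum_{k=1}^d\Big(\sigma(x-v)_k\,g_k+\frac{\lambda}{2\sigma}\Big)^2-\frac{3d\lambda^2}{4\sigma^2}-\frac32\sigma^2a^2|x-v|^2\,.
\end{equation}
Discard the sum of squares and use $|x-v|\leq\sqrt d\,r+K$.
\end{proof}

\begin{rmk}
In each coordinate, the drift and the noise in \eqref{eq:MV} are multiples of the same quantity $(x-v)_k$. Thus the unbounded factor $g_k$ enters only through the product $(x-v)_kg_k$. This is why the square can be completed even where the diffusion degenerates.
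\end{rmk}

The condition we need on the initial law is
\begin{equation}\label{eq:init}
\mathbb P\big(|X_0^m-z|_\infty<r\big)>0\qquad\text{for all }m\in[M]\text{ and all }z\in\R^d\text{ with }|z|\leq\bar c_2\,.
\end{equation}

\begin{proposition}\label{prop:track}
Assume \ref{A1}--\ref{A4}. Let $0<q\leq\TE_\infty/2$, let $r$ be a radius given by \ref{A4} for this $q$, and assume \eqref{eq:init}. Fix $T>0$ and $\delta>\delta_0:=(2q)^\nu/\eta$. Then, for all sufficiently large $\alpha$,
\[
|v_t^m-\bar x_t^m|<\delta\qquad\text{for all }m\in[M]\text{ and }t\in[0,T]\,.
\]
\end{proposition}

\begin{proof}
Let $K:=2\bar c_2+\delta$, let $\vartheta$ be given by \eqref{eq:theta}, and put
\[
p:=\min_{m,\ |z|\leq\bar c_2}\EE\,\psi_z(X_0^m)\,,\qquad
A:=\Big(\max_{m,\ |z|\leq\bar c_2}\EE|X_0^m-z|^2+\frac{\lambda^2K^2T}{\kappa}\Big)^{1/2}\,.
\]
None of these constants depends on $\alpha$. The map $z\mapsto\EE\,\psi_z(X_0^m)$ is continuous, so $p>0$ by \eqref{eq:init} and compactness.

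Suppose that the conclusion fails for player $m$. Let $\tau\in[0,T]$ be the first time at which $|v_\tau^m-\bar x_\tau^m|\geq\delta$, and set $z:=\bar x_\tau^m$ and $Y:=X_\tau^m$. Both $\tau$ and $z$ are deterministic. For $t<\tau$ we have $|v_t^m-z|\leq\delta+|\bar x_t^m|+|z|\leq K$. Integrating \eqref{eq:ito} over $[0,\tau]$, with Proposition \ref{prop:cos} and with \eqref{eq:quad} respectively, gives
\begin{equation}\label{eq:two}
\EE\,\psi_z(Y)\geq p\,e^{-\vartheta T}\qquad\text{and}\qquad\EE|Y-z|^2\leq A^2\,.
\end{equation}

Write $\Delta:=\Delta_m(\,\cdot\,;\bM_\tau^{-m})$. By \ref{A4}, we have $e^{-\alpha\Delta}\geq e^{-\alpha q}\psi_z$ on $\R^d$. By \ref{A3} and $2q\leq\TE_\infty$, we have $|x-z|\leq\delta_0$ whenever $\Delta(x)\leq2q$. Splitting the numerator below according to whether $\Delta(Y)\leq 2q$, and then using \eqref{eq:two}, we obtain
\[
\delta\leq|v_\tau^m-z|\leq\frac{\EE\big[|Y-z|\,e^{-\alpha\Delta(Y)}\big]}{\EE\big[e^{-\alpha\Delta(Y)}\big]}
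\leq\delta_0+\frac{e^{-2\alpha q}\,\EE|Y-z|}{e^{-\alpha q}\,\EE\,\psi_z(Y)}
\leq\delta_0+\frac Ap\,e^{\vartheta T-\alpha q}\,.
\]
This is impossible once $\alpha>q^{-1}\big(\vartheta T+\log\frac{A}{p(\delta-\delta_0)}\big)$.
\end{proof}

\subsection{Global convergence in mean-field law}

Given an accuracy $\varepsilon>0$, let
\[
q_1:=\frac12\min\bigg\{\Big(\frac{\eta c_3\sqrt\varepsilon}{2}\Big)^{1/\nu},\ \TE_\infty\bigg\}\,,
\]
and let $r_1$ be any radius given by \ref{A4} for $q=q_1$. The largest such radius is the $r_1$ of \cite[(2.25)]{CHQ}.

\begin{thm}[{\cite[Theorem 2.3]{CHQ}}]\label{thm:main}
Assume \ref{A1}--\ref{A4}, $2\lambda>\sigma^2$ and $\bar c_1\leq c_3/4$, with $c_3$ as in \eqref{eq:c3}. Let $0<\varepsilon<V(0)$, and suppose that \eqref{eq:init} holds with $r=r_1$. Put $T_\varepsilon:=\frac{2}{2\lambda-\sigma^2}\log\frac{V(0)}{\varepsilon}$. Then, for every sufficiently large $\alpha$, there is a time $T_*\in(0,T_\varepsilon]$ such that
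\begin{equation}\label{eq:decay}
V(t)\leq V(0)\exp\Big(-\frac{2\lambda-\sigma^2}{2}\,t\Big)\qquad\text{for all }t\in[0,T_*]\,,
\end{equation}
and $V(T_*)\leq\varepsilon$.
\end{thm}

\begin{rmk}
This contains the statement in \cite{CHQ}. The conditions on $\lambda$, $\sigma$ and $\bar c_1$ are identical. On the initial law, \cite{CHQ} requires $V(0)\geq2\varepsilon$, a mass condition at a second radius $r_0$, and $\inf_{\bar\bx}\EE[\phi_{r_1}^{\bar\bx}(\bX_0)]>0$. Here $\bar\bx$ ranges over the profiles with entries in $[-\bar c_2,\bar c_2]$, and the mollifier $\phi_{r_1}^{\bar\bx}$ vanishes outside $\{\bx:|\bx-\bar\bx|_\infty<r_1\}$. Choosing $\bar\bx=(z,\dots,z)$ gives \eqref{eq:init} with $r=r_1$. The condition at radius $r_0$ is not needed.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $(2q_1)^\nu/\eta\leq\frac12c_3\sqrt\varepsilon$, Proposition \ref{prop:track} applies with $q=q_1$, $r=r_1$, $T=T_\varepsilon$ and $\delta=\frac34c_3\sqrt\varepsilon$. Take $\alpha$ as large as it requires. Let $T_*$ be the first time $t$ at which $V(t)\leq\varepsilon$ or $t=T_\varepsilon$. Then $T_*>0$ by continuity of $V$, and
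\[
|v_t^m-\bar x_t^m|<\tfrac34c_3\sqrt\varepsilon<\tfrac34c_3V(t)^{1/2}\qquad\text{for all }m\in[M]\text{ and }t<T_*\,.
\]
Lemma \ref{lem:V} gives $V'\leq-\frac\kappa2V$ on $[0,T_*)$, and \eqref{eq:decay} follows. If $T_*<T_\varepsilon$, then $V(T_*)\leq\varepsilon$ by definition. If $T_*=T_\varepsilon$, the same bound is \eqref{eq:decay} at $t=T_\varepsilon$.
\end{proof}

We end with a by-product. The condition $\bar c_1\leq c_3/4$ forces $\sqrt M\,\bar c_1<1/16$, and it becomes arbitrarily restrictive as $\sigma^2$ approaches $2\lambda$. On numerical evidence, \cite[Section 3.1.2]{CHQ} suggests that it may be removable. Proposition \ref{prop:track} holds for every value of $\bar c_1$, so we can at least replace the condition by one that does not involve $\lambda$ or $\sigma$. We treat the mean as a perturbed solution of a contracting ordinary differential equation, as is done for another CBO model in \cite{BDP}.

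\begin{cor}\label{cor}
Assume \ref{A1}--\ref{A4}, $2\lambda>\sigma^2$ and $L:=\sqrt{M-1}\,\bar c_1<1$. Suppose that \eqref{eq:init} holds for every $r>0$, and put $\gamma:=\min\{\kappa,\,2\lambda(1-L)\}$. Then
\[
\limsup_{\alpha\to\infty}V(T)\leq(1+4\lambda T)\,e^{-\gamma T}\,V(0)\qquad\text{for every }T>0\,.
\]
\end{cor}

\begin{proof}
Let $o(1)$ denote terms that tend to zero as $\alpha\to\infty$, uniformly on $[0,T]$, and put $u(t):=|\bM_t-\bx^*|$. By \ref{A2}, $\sum_m|\bar x_t^m-x_m^*|^2\leq L^2u(t)^2$. Proposition \ref{prop:track} now applies with arbitrarily small $\delta$, so
\[
|\bv_t-\bx^*|\leq Lu(t)+o(1)\,.
\]
Taking expectations in \eqref{eq:MV} gives $\bM_t'=\lambda(\bv_t-\bM_t)$, and therefore
\[
e^{\lambda t}u(t)\leq u(0)+o(1)+\lambda L\int_0^te^{\lambda s}u(s)\,ds\,.
\]
By Gronwall's inequality, $u(t)\leq V(0)^{1/2}e^{-\lambda(1-L)t}+o(1)$. We insert these bounds into \eqref{eq:V} and use $2|\lambda-\sigma^2|+\sigma^2\leq4\lambda$ to get
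\[
V'(t)\leq-\gamma V(t)+4\lambda V(0)e^{-\gamma t}+o(1)\,.
\]
Multiplying by $e^{\gamma t}$ and integrating over $[0,T]$ proves the claim.
\end{proof}

\section{Conclusion}\label{sec:3}

The convergence theorem of \cite{CHQ} follows from It\^o's formula applied to two functions, a squared distance and a product of cubed cosines. Together they show that, for large $\alpha$, each consensus point tracks its player's best response on any bounded time interval. The smallness of the coupling enters only afterwards, in the differential inequality for $V$. Like the original theorem, the results here concern the mean-field dynamics over a finite horizon. They make no claim about finitely many particles, or about the limit $t\to\infty$ at fixed $\alpha$.

\begin{thebibliography}{99}

\bibitem{BDP} P. Bianchi, R.-A. Dragomir and V. Priser, \emph{Consensus-based optimization beyond finite-time analysis}, arXiv:2509.12907.

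\bibitem{BHQ} G. Borghi, H. Huang and J. Qiu, \emph{A particle consensus approach to solving nonconvex-nonconcave min-max problems}, arXiv:2407.17373.

\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, C. Totzeck and O. Tse, \emph{An analytical framework for consensus-based global optimization method}, Math. Models Methods Appl. Sci. 28 (2018), 1037--1066.

\bibitem{CJLZ} J. A. Carrillo, S. Jin, L. Li and Y. Zhu, \emph{A consensus-based global optimization method for high dimensional machine learning problems}, ESAIM Control Optim. Calc. Var. 27 (2021), S5.

\bibitem{CHQ} E. Chenchene, H. Huang and J. Qiu, \emph{A consensus-based algorithm for non-convex multiplayer games}, arXiv:2311.08270.

\bibitem{FKR} M. Fornasier, T. Klock and K. Riedl, \emph{Consensus-based optimization methods converge globally}, SIAM J. Optim. 34 (2024); arXiv:2103.15130.

\bibitem{FKRa} M. Fornasier, T. Klock and K. Riedl, \emph{Convergence of anisotropic consensus-based optimization in mean-field law}, in Applications of Evolutionary Computation, Springer, 2022; arXiv:2111.08136.

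\bibitem{FS} M. Fornasier and L. Sun, \emph{A PDE framework of consensus-based optimization for objectives with multiple global minimizers}, arXiv:2403.06662.

\bibitem{GLRZ} N. Garc\'ia Trillos, S. Li, K. Riedl and Y. Zhu, \emph{CB$^2$O: Consensus-based bi-level optimization}, arXiv:2411.13394.

\bibitem{HK} H. Huang and H. Kouhkouh, \emph{A derivative-free particle method for optimization in Hilbert spaces}, arXiv:2605.31565.

\bibitem{HQR} H. Huang, J. Qiu and K. Riedl, \emph{Consensus-based optimization for saddle point problems}, SIAM J. Control Optim. 62 (2024), 1093--1121.

\bibitem{HW} H. Huang and J. Warnett, \emph{Well-posedness and mean-field limit estimate of a consensus-based algorithm for multiplayer games}, arXiv:2505.13632.

\bibitem{KS} N. V. Krylov and M. V. Safonov, \emph{A certain property of solutions of parabolic equations with measurable coefficients}, Math. USSR Izv. 16 (1981), 151--164.

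\bibitem{Nash} J. F. Nash, \emph{Equilibrium points in $n$-person games}, Proc. Natl. Acad. Sci. USA 36 (1950), 48--49.

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse and S. Martin, \emph{A consensus-based model for global optimization and its mean-field limit}, Math. Models Methods Appl. Sci. 27 (2017), 183--204.

\bibitem{Sun} L. Sun, \emph{Regularization and full support for the CBO equation with measure initial data}, arXiv:2610.35266.

\end{thebibliography}

\end{document}
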